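\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\dist}{\mathit{dist}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{example}{\medskip\noindent\textbf{Example.}}{\qed\medskip}

\title{Exact Regression of Closures and Local Distance Features\\ over STRIPS Actions with One Fixed Set of PDDL Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soundness guarantees for abstractions in generalized planning are synthesized by expressing, in the current state, how an action will change each feature. The known synthesis approximates transitive closures and excludes distance features. We show that one finite set of PDDL axioms, chosen independently of the actions, gives exact first-order regression of transitive closures in every STRIPS domain. It does the same for the qualitative change of every distance feature whose edge formula is local: quantifier-free, with an endpoint in each atom. The axioms use neither counting nor an order on the objects. When distance features are local and counting features are monotone, the resulting guarantee is necessary as well as sufficient. The proof rests on a new property of directed graphs: after deleting $m$ vertices, any two vertices that remain connected are joined by a shortest path on which only a bounded number of vertices resemble deleted ones in six-variable logic. Lower bounds show that neither locality nor monotonicity can be dropped.
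\end{abstract}

\section{Introduction}

A generalized plan solves many instances of a planning domain at once. One way to find such a plan is to solve an abstraction whose variables are boolean and numerical features of the states \citep{BG18}. The abstraction can be learned from samples \citep{BFG19}, but its plans can be trusted only on instances for which it is sound.

\citet{BFEB19} synthesize first-order formulas that guarantee soundness. Their method starts from a \emph{base}, which gives a sufficient and a necessary condition for each atom to hold after an action. For atoms $p^*(x,y)$ that denote transitive closures, the two conditions are far apart: the sufficient one collapses to $x=y$ as soon as the action deletes a $p$-edge that is not a loop. The authors ask for better bases, and for a way to handle distance features. Later work by \citet{CKL22} also obtains a first-order condition that is only sufficient.

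The gap cannot be closed in the original language. The closure of a graph after a deletion is not first-order definable from the old graph and its closure \citep{DLW95}, although it is for acyclic graphs \citep{DS95}. Some further derived predicates are therefore needed. One could introduce a predicate ``reachable after $a(\bar z)$'' for each schema, but this just renames the problem, and its arity grows with the schema. The question is whether a \emph{fixed} stock of derived predicates can serve all actions, as $p^*$ was meant to.

The closest results come from dynamic complexity. Directed reachability can be maintained with first-order updates \citep{DKMSZ18}, and directed distances can be maintained when majority quantifiers are added \citep{Hesse03,DMVZ18}. These constructions do linear algebra over an order on the objects, which is either built in or taken from the history of changes. A planning state has no such order, and on unordered objects PDDL axioms cannot count. \citet{GS12} study unordered structures and obtain first-order updates for \emph{undirected} reachability.

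In this work we answer the question positively for arbitrary directed graphs, with neither order nor counting. The difficulty is that a fixed set of axioms has a fixed number of variables, while an action may touch many more objects. The axioms cannot name all of these objects together, and in general they cannot tell a small bottleneck from a large set of interchangeable vertices. We show that some shortest path nevertheless stays clear, with boundedly many exceptions, of everything that the axioms confuse with a touched object.

We contribute 1)~this structure theorem for shortest paths, 2)~a fixed set of axioms that yields an exact base for every STRIPS domain, and exact conditions for distance features with local edge formulas, 3)~guarantees that characterize soundness when distance features are local and counting features are monotone, and 4)~lower bounds showing that both restrictions are needed. These are results about definability, and the formulas we construct are very large.

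Section~2 gives background and Section~3 states the main result. Section~4 proves the structure theorem, and Section~5 turns it into a synthesis. The lower bounds and a discussion follow. The appendix proves a lemma about ordered graphs.

\section{Background}

\subsection{Domains and Features}

A state $s$ of a STRIPS domain $\D$ is a finite structure for the predicates and constants of $\D$. A schema $a(\bar z)$ adds and deletes fixed lists of atoms over its parameters and the constants. Applying the ground action $a(\bar o)$ gives the state $res(a(\bar o),s)$. The signature $\sigma(\D)$ also contains the closures $p^+$ and $p^*$ of each binary predicate $p$.

A first-order formula $\Psi_C(\bar x)$ over $\sigma(\D)$ defines a concept $C$ with extension $C^s$. It gives a \emph{boolean feature} $C^s\neq\emptyset$ and a \emph{counting feature} $|C^s|$. The latter is \emph{monotone} in an instance if $C^s$ and $C^{s'}$ are comparable under inclusion for each transition from a reachable state $s$ to a state $s'$.

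All graphs are finite and directed, and $d_G(u,v)$ is the least number of arcs on a path from $u$ to $v$, or $\infty$. An \emph{edge formula} $\rho(x,y)$ defines a graph $\rho^s$ in each state. The \emph{distance feature} $\dist(C_1,\rho,C_2)$, for unary concepts $C_1$ and $C_2$, is the least distance in $\rho^s$ from $C_1^s$ to $C_2^s$, or $\infty$ if there is no path.

\begin{definition}[Locality]
An edge formula $\rho(x,y)$ is \emph{local} if it is a quantifier-free formula over the predicates and constants of $\D$ and equality, and each of its atoms contains $x$ or $y$. A distance feature is local if its edge formula is.
\end{definition}

The distance features of \citet{BFG19} use edge formulas $R(x,y)\land C(y)$. These are local when $R$ is a primitive role or its inverse, and $C$ is a boolean combination of primitive concepts and nominals. Locality puts no restriction on $C_1$ and $C_2$.

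\begin{example}
An agent moves on a map with one-way roads. The feature
\[ n=\dist(\mathit{at},\ \mathit{road}(x,y)\land\neg\mathit{blocked}(y),\ \mathit{reward}) \]
is local. A schema $\mathrm{Block}(z_1,\dots,z_m)$ blocks $m$ locations. Whether it increases $n$ depends on how these locations jointly cut the routes to the rewards.
\end{example}

\subsection{Guarantees}

We use the notions of \citet{BFEB19}. A ground action \emph{instantiates} an abstract action $\bar a$ in $s$ if both are applicable, and each feature changes as $\bar a$ prescribes. That is, boolean features take the prescribed values, numerical features increase or decrease as prescribed, and unmentioned features keep their values. An abstraction is \emph{sound} for an instance $P$ if it complies with the initial state and goal of $P$, and each abstract action that is applicable in a reachable state has an instantiation there.

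A \emph{guarantee} has a formula $\Phi_{\bar a}=\exists\bar z\bigvee_a\Psi^a_{\bar a}(\bar z)$ for each $\bar a$. It is \emph{valid} if, in every state, $\Pre(\bar a)\land\Psi^a_{\bar a}(\bar o)$ implies that $a(\bar o)$ instantiates $\bar a$. A formula $\varphi^a(\bar z,\bar x)$ is an \emph{exact regression} of $\varphi(\bar x)$ if
\[ s\vDash\varphi^a(\bar o,\bar u)\quad\text{iff}\quad res(a(\bar o),s)\vDash\varphi(\bar u) \]
whenever $a(\bar o)$ is applicable in $s$. An \emph{exact base} provides one for every schema and every atom of $\sigma(\D)$. Substitution then provides one for every formula. Atoms of $\D$ have quantifier-free exact regressions, and $p^+$ is definable from $p$ and $p^*$, so only $p^*$ is at issue.

\subsection{Derived Predicates and Types}

PDDL axioms define exactly the queries of least fixed-point logic, LFP \citep{GR26}.

Fix a graph. For tuples of the same length, at most six, write $\bar u\equiv\bar v$ if they satisfy the same first-order formulas with six variables. The class $[\bar u]$ is the \emph{type} of $\bar u$. We use three standard properties \citep{Libkin04}, often without comment:
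\begin{itemize}
\item[--] equivalent tuples satisfy the same equalities and have the same arcs;
\item[--] equivalence survives permuting, repeating, or dropping the same coordinates in both tuples;
\item[--] (\emph{extension}) if $\bar u\equiv\bar v$ have length at most five, then for each $u$ there is $v$ with $\bar uu\equiv\bar vv$.
\end{itemize}
We also use two classical theorems. First, a single LFP formula defines on every graph a linear order of the types of 6-tuples \citep{AV95,DLW95}. Second, every polynomial-time query on ordered graphs is LFP-definable \citep{Immerman86,Vardi82}.

\section{Exact Guarantees}

A \emph{vocabulary} $\V$ is a finite set of LFP queries on graphs. For an edge formula $\rho$, we write $\V[\rho]$ for the derived predicates obtained by evaluating $\V$ on $\rho^s$. For instance, $\sigma(\D)$ arises by applying the vocabulary of the two closures to each binary predicate.

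\begin{theorem}[Main]\label{thm:main}
There is a vocabulary $\V$ with the following properties, for every STRIPS domain $\D$. Let $\sigma_\V$ extend $\sigma(\D)$ by $\V[p]$ for each binary predicate $p$ of $\D$.
\begin{enumerate}
\item[a)] $\D$ has an exact base of first-order formulas over $\sigma_\V$.
\item[b)] For each schema $a(\bar z)$ and each local distance feature with edge formula $\rho$, there are first-order formulas over $\sigma_\V\cup\V[\rho]$ that hold of an applicable $a(\bar o)$ exactly when it increases, decreases, or preserves the feature, respectively.
\end{enumerate}
\end{theorem}

The vocabulary is the same for all domains. It is evaluated on the graph alone, in time polynomial with an absolute exponent. Only the first-order formulas depend on the actions.

\begin{corollary}[Exact Guarantees]\label{cor:exact}
Let $\bar Q$ be an abstraction for a STRIPS domain, with boolean, counting, and local distance features. There is a valid first-order guarantee over the predicates of Theorem~\ref{thm:main} with the following property. If the counting features are monotone in an instance $P$, then $\bar Q$ is sound for $P$ if and only if it complies with $P$ and every implication $\Pre(\bar a)\Rightarrow\Phi_{\bar a}$ holds in all reachable states of $P$.
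\end{corollary}

\begin{proof}
Let $\Psi^a_{\bar a}$ conjoin both preconditions with one condition per feature. The preconditions are first-order, as a distance is zero iff $C_1$ and $C_2$ intersect. For a boolean feature, part~a) expresses its new value. For a distance feature, use part~b). For a counting feature, use part~a) to express $C^s\subsetneq C^{s'}$, $C^s\supsetneq C^{s'}$, or $C^s=C^{s'}$, as $\bar a$ requires. Each condition implies the required change, so the guarantee is valid. Under monotonicity, each is also implied by that change in reachable states. There, $\Phi_{\bar a}$ says exactly that $\bar a$ has an instantiation.
\end{proof}

\section{Shortest Paths and Types}

Fix a graph $G$ and vertices $x,y$. The \emph{color} of $v$ is the set
\[ \col(v)=\{v':(x,y,v')\equiv(x,y,v)\}, \]
and $\col(T)$ is the union of the colors of the vertices in $T$. Note that $\col(x)=\{x\}$ and $\col(y)=\{y\}$. All types in this section are taken in $G$, before anything is deleted.

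\begin{theorem}[Structure]\label{thm:structure}
For every $m$ there is $K_1(m)$, independent of $G$, $x$, and $y$, such that the following holds. If $|T|\le m$ and $G-T$ has a path from $x$ to $y$, then some shortest such path has at most $K_1(m)$ vertices in $\col(T)$.
\end{theorem}

\subsection{Comparing Distances without Counting}

The first lemma compares two vertices with the deleted vertices \emph{one at a time}. For types that determine numbers of walks, such a statement follows from the matrix identities used by \citet{Hesse03} and \citet{DMVZ18}. Our types do not determine these numbers. We replace the sum in the recurrence for walks by a height in a partial order, which is also strictly monotone and which types do determine.

\begin{lemma}\label{lem:height}
Let $T$ be any set of vertices, and let $x,u,u'\notin T$. If $(c,u)\equiv(c,u')$ for each $c\in T\cup\{x\}$, then $d_{G-T}(x,u)=d_{G-T}(x,u')$.
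\end{lemma}

\begin{proof}
Let $N[v]$ consist of $v$ and its out-neighbors in $G$. Put $h_0(v,b)=1$ if $v=b$, and $0$ otherwise. Given $h_j$, define a strict partial order on the vertices for each $v$:
\[ b<_{j,v}b'\quad\text{iff}\quad h_j(w,b)\le h_j(w,b')\text{ for all }w\in N[v],\text{ strictly for some }w. \]
Let $h_{j+1}(v,b)$ be the largest $r$ for which there is a chain $b_r<_{j,v}\dots<_{j,v}b_1<_{j,v}b$.

By induction, $h_j(v,b)$ depends only on $[v,b]$. Indeed, if this holds for $j$, extension shows that the truth of $b<_{j,v}b'$ depends only on $[v,b,b']$. A chain can then be copied to an equivalent pair one element at a time.

Write $d$ for $d_{G-T}$. We claim that for $v\notin T$ with $d(v,u')>j$,
\[ h_j(v,u)\ge h_j(v,u'),\quad\text{strictly if }d(v,u)\le j. \]
This is clear for $j=0$. Suppose that $d(v,u')>j+1$, and let $w\in N[v]$. If $w\in T$, then $h_j(w,u)=h_j(w,u')$ by hypothesis. Otherwise $d(w,u')>j$, and $h_j(w,u)\ge h_j(w,u')$ by induction. If equality holds for all $w$, then $u$ and $u'$ have the same vertices below them, and hence the same height. If not, then $u'<_{j,v}u$, and $u$ has greater height. When $d(v,u)\le j+1$, some $w\in N[v]\setminus T$ has $d(w,u)\le j$, so the second case applies. This proves the claim.

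If $j=d(x,u)<d(x,u')$, we obtain $h_j(x,u)>h_j(x,u')$, contrary to $(x,u)\equiv(x,u')$. The opposite inequality is excluded by symmetry.
\end{proof}

\subsection{Colors of Bounded Width}

The color of a vertex in a small cut may be huge, so we measure sets in another way.

\begin{definition}[Width]
The \emph{width} of a set $U$ of vertices is
\[ \omega(U)=\max_c\,\bigl|\{[x,y,c,v]:v\in U\}\bigr|, \]
where $c$ ranges over all vertices of $G$.
\end{definition}

Width is monotone and subadditive. In the next two lemmas, $|T|\le m$ and $x,y\notin T$.

\begin{lemma}\label{lem:cross}
Let $T'\subseteq T$, and let $Z=\col(T')\cup\{x,y\}$ have width at most $B$. Then every shortest path $\pi$ from $x$ to $y$ in $G-T'$ has at most $B^{m+1}(1+mB)$ vertices in $\col(T)$.
\end{lemma}

\begin{proof}
For $u\in Z$, record the type $[c,u]$ for each $c\in T'\cup\{x\}$. There are at most $B^{m+1}$ records. The vertices of $\pi$ are at distinct distances from $x$ in $G-T'$. By Lemma~\ref{lem:height}, $\pi$ therefore visits $Z$ at most $B^{m+1}$ times.

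Let $\delta(b,v)$ be the least length of a walk from $b$ to $v$ whose vertices after the first lie outside $Z$. Since $Z$ is a union of colors, such a walk can be copied arc by arc using extension. Hence $\delta(b,v)$ depends only on $[x,y,b,v]$. In particular, for each $t\in T$ the set $\Delta_t=\{\delta(b,t):b\in Z\}$ has at most $B$ elements.

Let $q\notin Z$ lie on $\pi$, and let $b$ be the last vertex of $Z$ before it. The subpath from $b$ to $q$ has length $\delta(b,q)$, because every walk considered in $\delta(b,q)$ avoids $T'$. If $q\in\col(t)$, extension gives $b'$ with $(x,y,b,q)\equiv(x,y,b',t)$. Then $b'\in Z$, and so $\delta(b,q)\in\Delta_t$. Between two consecutive visits to $Z$, the path thus visits $\col(T)$ at most $mB$ times.
\end{proof}

A \emph{copy} of a path $q_0,\dots,q_\ell$ from $x$ to $y$ is a walk $v_0,\dots,v_\ell$ in $G$ with $v_r\in\col(q_r)$ for all $r$. It too goes from $x$ to $y$.

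\begin{lemma}\label{lem:cover}
Let $\pi$ be a path from $x$ to $y$ in $G$ with at most $N$ vertices in $\col(T)$. If every copy of $\pi$ meets $T$, then $\pi$ contains a vertex $t\in T$ with $\omega(\col(t))\le(mN)!$.
\end{lemma}

\begin{proof}
Let $\pi=q_0,\dots,q_\ell$. Say that a copy \emph{uses} the pair $(r,g)$ if $g\in T$ and $v_r=g$. At most $mN$ pairs can be used. Choose a minimal set $S$ of them such that each copy uses a member of $S$. The path $\pi$ uses some $(e,t)\in S$. By minimality, some copy $p_0,\dots,p_\ell$ uses $(e,t)$ and no other member of $S$.

For $0\le i\le e\le j\le\ell$ and vertices $\alpha,\beta$, put
\[ U_{ij}(\alpha,\beta)=\{v:(x,y,\alpha,v,\beta)\equiv(x,y,p_i,t,p_j)\}. \]
Let $\nu_{ij}$ count the pairs $(r,g)\in S$ with $i<r<j$. We prove by induction on $j-i$ that
\[ \omega(U_{ij}(\alpha,\beta))\le\nu_{ij}!\qquad\text{for all }\alpha,\beta. \]
This suffices, since $U_{0\ell}(x,y)=\col(t)$.

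First we reduce to the case $(\alpha,\beta)=(p_i,p_j)$. If $U_{ij}(\alpha,\beta)$ is nonempty, then $(x,y,\alpha,\beta)\equiv(x,y,p_i,p_j)$. Given $c$, choose $c'$ so that the equivalence extends by $c$ and $c'$. For each $v\in U_{ij}(\alpha,\beta)$, extend once more to get
\[ (x,y,\alpha,\beta,c,v)\equiv(x,y,p_i,p_j,c',v'). \]
Then $v'\in U_{ij}(p_i,p_j)$ and $[x,y,c,v]=[x,y,c',v']$. Since $c'$ does not depend on $v$, we have $\omega(U_{ij}(\alpha,\beta))\le\omega(U_{ij}(p_i,p_j))$.

If $i=e$ or $j=e$, then $U_{ij}(p_i,p_j)=\{t\}$, which has width one. Otherwise take any $v\in U_{ij}(p_i,p_j)$. Starting from $v_i=p_i$ and from $v_j=p_j$, copy the arcs of $p_i,\dots,p_j$ one at a time toward position $e$, keeping
\begin{align*}
(x,y,v_r,v,p_j)&\equiv(x,y,p_r,t,p_j)&&\text{for }i\le r\le e,\\
(x,y,p_i,v,v_r)&\equiv(x,y,p_i,t,p_r)&&\text{for }e\le r\le j.
\end{align*}
Each step extends a 5-tuple and drops a coordinate. Both halves end with $v_e=v$, because $p_e=t$. Hence
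\[ p_0,\dots,p_i,v_{i+1},\dots,v_{j-1},p_j,\dots,p_\ell \]
is a copy of $\pi$. It uses some $(r,g)\in S$, and $i<r<j$ by the choice of $p_0,\dots,p_\ell$. If $r\le e$, then $v\in U_{rj}(g,p_j)$. If $r>e$, then $v\in U_{ir}(p_i,g)$.

Thus $U_{ij}(p_i,p_j)$ is covered by $\nu_{ij}$ sets, one for each such pair $(r,g)$. By induction, each has width at most $(\nu_{ij}-1)!$. Subadditivity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Put $B_0=2$, $N_i=B_i^{m+1}(1+mB_i)$, and $B_{i+1}=B_i+(mN_i)!$. Let $K_1(m)=N_m$. Starting from $T_0=\emptyset$, we build sets $T_i\subseteq T$ with $|T_i|=i$ and $\omega(\col(T_i)\cup\{x,y\})\le B_i$.

Given $T_i$, take a shortest path $\pi$ from $x$ to $y$ in $G-T_i$. By Lemma~\ref{lem:cross}, it has at most $N_i$ vertices in $\col(T)$, and so does each copy. If some copy avoids $T$, it has length $d_{G-T_i}(x,y)\le d_{G-T}(x,y)$. It is then a shortest path in $G-T$, and we are done. Otherwise Lemma~\ref{lem:cover} gives a vertex $t\in T$ on $\pi$. As $t\notin T_i$, we can continue with $T_{i+1}=T_i\cup\{t\}$. This happens at most $m$ times.
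\end{proof}

\section{Synthesis}

The types of a graph form an \emph{ordered} graph, on which the axioms can run any polynomial-time algorithm. We use the following one, whose proof is in the appendix.

\begin{lemma}[Library]\label{lem:library}
There are a function $K_2$ and a polynomial-time algorithm that, given an ordered graph $H$ with $n$ vertices, lists at most $n^4$ paths of $H$ with the following property. For every $m$, every set $T$ of at most $m$ vertices, and all $u\ne v$ with $v$ reachable from $u$ in $H-T$, some shortest path from $u$ to $v$ in $H-T$ is a concatenation of at most $K_2(m)$ listed paths.
\end{lemma}

The model for this statement is the restoration lemma for edge failures in undirected graphs \citep{ABKCM02,BW23}, where the pieces are shortest paths of the original graph.

\subsection{The Vocabulary}

Given $G$, let $\widehat G$ have the types of 4-tuples as vertices. For all $x,y,b$ and every arc $(v,w)$ of $G$, it has an arc from $[x,y,b,v]$ to $[x,y,b,w]$. Order its vertices by the LFP-definable order of types, padding 4-tuples by repetition. We identify them with the numbers $0,\dots,n-1$.

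Apply Lemma~\ref{lem:library} to $\widehat G$, and index the listed paths by 4-tuples $\bar\imath$ of vertices of $\widehat G$. Consider the following relations on $\widehat G$:
\begin{itemize}
\item[--] the order, and the ternary relation for addition;
\item[--] $\mathit{Path}(\bar\imath,u,v,\ell)$: path $\bar\imath$ goes from $u$ to $v$ and has length $\ell$;
\item[--] $\mathit{On}(\bar\imath,u)$: path $\bar\imath$ contains $u$.
\end{itemize}
They are computable in polynomial time, and hence LFP-definable in the ordered graph $\widehat G$. In their definitions, replace each variable by four variables. Replace equality, order, and arcs by their LFP definitions in $G$. This gives LFP queries on $G$, of arity at most 28, and these form the vocabulary $\V$.

\subsection{The Formulas}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a schema $a(\bar z)$ and a local edge formula $\rho$. Let $m\ge1$ bound the number of parameters plus the number of constants. For an action $a(\bar o)$ applicable in $s$, let $T$ consist of $\bar o$ and the constants. Let $G$ and $G'$ be the graphs of $\rho$ before and after the action. Only atoms with all arguments in $T$ can change, so locality gives
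\[ G-T=G'-T. \]
The arcs of $G'$ are defined in $s$ by the quantifier-free exact regression of $\rho$.

A \emph{jump} from $b$ to $c$ consists of vertices $x,y$ and at most $K_2(m)$ listed paths of $\widehat G$. These paths must concatenate to a walk from $[x,y,b,b]$ to $[x,y,b,c]$ that avoids $[x,y,b,t]$ for each $t\in T$. The cost of the jump is the length of this walk. A \emph{route} from $u$ to $v$ is a chain of at most
\[ K=2m+(m+1)(3K_1(m)+1) \]
steps from $u$ to $v$, each of which is a jump or an arc of $G'$. An arc costs one, and the empty route is allowed when $u=v$. We claim that
\begin{equation}\label{eq:route}
d_{G'}(u,v)=\text{the least cost of a route from $u$ to $v$.}
\end{equation}

\emph{Routes give walks.} Suppose that $\widehat G$ has an arc from a type $\tau$ to $[x,y,b,w]$. By extension, $w$ has an in-neighbor $w'$ with $[x,y,b,w']=\tau$. So the walk in a jump can be lifted to $G$, backward from $c$. The lifted walk starts at a vertex $w$ with $(x,y,b,w)\equiv(x,y,b,b)$, that is, at $b$. It avoids $T$, and hence lies in $G'$.

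\emph{Shortest paths give routes.} A shortest path in $G'$ splits into at most $2m$ arcs incident with $T$ and at most $m+1$ shortest paths of $G-T$. Replace each of the latter, say from $x$ to $y$, by the path of Theorem~\ref{thm:structure}. That path splits into at most $2K_1(m)$ arcs and at most $K_1(m)+1$ nontrivial subpaths that avoid $\col(T)$. If such a subpath goes from $b$ to $c$, the map $w\mapsto[x,y,b,w]$ sends it to a walk in $\widehat G$. This walk avoids the at most $m$ types $[x,y,b,t]$. By Lemma~\ref{lem:library}, there is a jump from $b$ to $c$ that costs no more than the subpath. This proves~\eqref{eq:route}.

A route has one of finitely many shapes and is described by boundedly many objects. Being a route is thus a first-order condition over $\D$ and $\V[\rho]$. For $\rho=p(x,y)$, the existence of a route is an exact regression of $p^*$. This proves~a).

The cost of a route is a sum of boundedly many numbers below $n$ and boundedly many ones. Using order and addition, a first-order formula can evaluate such a sum as a remainder below $n$ and a bounded carry, treating the carry by cases. It can therefore compare two costs.

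Now consider $\dist(C_1,\rho,C_2)$. By~\eqref{eq:route}, its new value is the least cost of a route whose ends satisfy the exact regressions of $C_1$ and $C_2$, which exist by~a). Its old value is obtained in the same way, over the same $\widehat G$, from $T=\emptyset$, $G'=G$, and the unregressed concepts. The feature decreases iff some new route is cheaper than all old routes. It increases iff some old route is cheaper than all new routes. Otherwise it is preserved. These conditions also cover the value $\infty$, which proves~b).
\end{proof}

\begin{example}
For the map domain, $\V$ is evaluated on the graph of open roads. Take the abstraction whose only feature is $n$ and whose only action increases $n$. Its guarantee has a disjunct for $\mathrm{Block}$ that says: for some applicable choice of $\bar z$, some current route to a reward is cheaper than every route left after blocking $\bar z$. A schema that blocks more locations needs a longer formula, but the same derived predicates.
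\end{example}

\section{Lower Bounds}

The hypotheses of Corollary~\ref{cor:exact} cannot be removed by choosing other axioms. The proofs use standard tools \citep{Libkin04}. Each LFP query is invariant under $k$-variable equivalence for some $k$. Also, suppose that in a class of structures every permitted atomic type over fewer than $k$ elements is always realized. Then the pebble game shows that tuples with the same atomic type are $k$-variable equivalent.

\begin{theorem}[Limits]\label{thm:limits}\leavevmode
\begin{enumerate}
\item[a)] There are a STRIPS action and a non-monotone counting feature for which no LFP formula says whether the action decreases the feature.
\item[b)] There is a non-local distance feature, in the grammar of \citet{BFG19}, with the following property. For every finite set $\mathcal W$ of LFP queries over its predicates, there is a STRIPS schema for which no first-order formula over these predicates and $\mathcal W$ says whether the feature decreases.
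\end{enumerate}
\end{theorem}

\begin{proof}
a) Let the action add a nullary atom $f$, and count the objects that satisfy $(\neg f\land p(x))\lor(f\land q(x))$. When $f$ is false, the count decreases iff $|q|<|p|$. Let $p$ and $q$ partition the objects, with sizes $(k,k+1)$ in one state and $(k+1,k)$ in another. These states are $k$-variable equivalent and give different answers.

b) Use binary predicates $E,r$, unary predicates $\mathit{src},\mathit{tgt},\mathit{mark}$, and the feature
\[ \dist\bigl(\mathit{src},\ E(x,y)\land\forall z\,(r(y,z)\Rightarrow\neg\mathit{mark}(z)),\ \mathit{tgt}\bigr). \]
Choose $k$, at least the arity of each query in $\mathcal W$, so that these queries are invariant under $k$-variable equivalence. The schema $a(u,v,z_1,\dots,z_k)$ adds $\mathit{src}(u)$, $\mathit{tgt}(v)$, and each $\mathit{mark}(z_i)$.

Take disjoint sets $I$ and $O$ of $n$ objects each, and further objects $o_1,\dots,o_k$. Leave the unary predicates empty, and let $E$ on $I$ be an arbitrary input graph. The vector $(r(w,o_i))_{i\le k}$ is zero for $w\in I$, and is a uniformly random nonzero vector for $w\notin I$. All other binary atoms are decided by fair coins, and all these choices are independent.

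Fix a set $S$ of fewer than $k$ objects, and a pattern of binary atoms for a new object over $S$. Some $o_i$ lies outside $S$. So the objects of $O\setminus S$ realize the pattern independently, each with probability at least a positive constant that depends only on $k$. By a union bound, for large $n$ some outcome realizes all patterns over all such $S$. This property does not involve $E$ on $I$. Fix such an outcome. Each query in $\mathcal W$ then agrees with one quantifier-free formula, whatever the input graph.

For $u,v\in I$, the action $a(u,v,\bar o)$ disables exactly the arcs into objects outside $I$. The old value is $\infty$, so the feature decreases iff $v$ is reachable from $u$ in the input graph. A first-order condition would give constant-depth, polynomial-size circuits for reachability. Parity reduces to reachability by a projection and has no such circuits \citep{FSS84}.
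\end{proof}

A similar construction shows that the bound in Theorem~\ref{thm:structure} must be at least exponential.

\begin{example}
Take a path on $n$ vertices from $x$ to $y$, and add a set $T$ of $m$ vertices. Include each non-loop arc with an end in $T$ independently with probability $1/2$. The probability that some pattern of arcs to and from some five vertices is realized by no other vertex of $T$ is at most $(n+m)^5\,4^5(1-4^{-5})^{m-5}$. This is below one for some $m=O(\log n)$. In a graph where all patterns are realized, types are atomic types, so every inner vertex of the path lies in $\col(T)$. As $G-T$ has no other path from $x$ to $y$, we get $K_1(m)\ge2^{\Omega(m)}$.
\end{example}

\section{Discussion and Future Work}

The approximation of closures in the synthesis of \citet{BFEB19} can be removed entirely, and local distance features can be added, without leaving PDDL axioms and without tailoring them to the actions. Since the proof only needs a bound on the number of touched objects, the same vocabulary also regresses through any action sequence of fixed length. For non-monotone counts and for quantified edge formulas, Theorem~\ref{thm:limits} shows that no fixed set of axioms is exact in general.

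Two questions remain. First, our bounds on $K_1$ and $K_2$ are towers of exponentials, while the lower bound on $K_1$ is a single exponential. A practical synthesis would need much smaller formulas. Second, we regress the features, but not the predicates of $\V$ themselves. A vocabulary closed under its own regression would extend the history-independent updates of \citet{GS12} to directed graphs. We do not know whether one exists.

\section*{Appendix: Construction of the Library}

We prove Lemma~\ref{lem:library}. Like \citet{WY13}, we prepare subgraphs that lose the deleted vertices but keep a desired path. To handle long paths with few subgraphs, we use Ramsey's theorem to find many pairs of endpoints that face the same obstacle.

Ignore loops, and give the $i$-th arc of $H$ weight $1+2^{-i}$, for $i\ge1$. In each subgraph, minimum-weight paths are unique and have the fewest arcs. Call them \emph{canonical}. Their subpaths are canonical too. For $m\ge1$, put
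\[ k=2m(m+3),\quad L=\lceil n^{1/k}\rceil+1,\quad\lambda=1+\lceil\log_2n\rceil,\quad W=2L\lambda. \]
The next three notions refer to an induced subgraph $H'$, whose canonical path from $b$ to $c$ is written $\kappa(b,c)$. All ties are broken by the vertex order.

\medskip\noindent\textbf{Levels.} Let $V_0$ be the vertex set of $H'$. Choose $V_{\ell+1}\subseteq V_\ell$ greedily so that it meets every canonical path with at least $W$ vertices in $V_\ell$. There are at most $n^2$ such paths, and each choice hits at least a fraction $W/|V_\ell|$ of the remaining ones. Hence
\[ |V_{\ell+1}|\le(2\ln n+1)|V_\ell|/W\le|V_\ell|/L, \]
and $V_k=\emptyset$. The \emph{level} of $v$ is the largest $\ell$ with $v\in V_\ell$. A canonical path whose highest level is $\ell$ has fewer than $W$ vertices of that level.

\medskip\noindent\textbf{Landmarks.} The canonical paths into $c$ form a tree, as do those out of $b$. Partition each tree into \emph{heavy paths} by joining every inner vertex to a child with a largest subtree. A path to or from the root meets at most $\lambda$ heavy paths \citep{ST83}.

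For each heavy path in the tree of $c$ that meets $\kappa(b,c)$, take their first common vertex. Mark the first $W$ vertices of each level on $\kappa(b,c)$ from there on, or all if there are fewer. Symmetrically, for each heavy path in the tree of $b$ that meets $\kappa(b,c)$, take their last common vertex, and mark the last $W$ vertices of each level up to there. The marked vertices are the \emph{landmarks} of $(b,c)$. There are at most $2kW\lambda$ of them.

\medskip\noindent\textbf{Candidates.} Choose landmarks $z,z'$, with $z$ no later than $z'$. Number the vertices of $\kappa(z,z')$ in order from zero, using $k$ digits in base $L$. Prescribe the values of at most $m+1$ digits. The set of vertices of $\kappa(z,z')$ that match is a \emph{candidate} for $(b,c)$. The number of candidates is at most
\[ A=(2kW\lambda)^2(kL+1)^{m+1}. \]

\noindent\textbf{Algorithm.} For each pair $b\ne c$, run the following recursion from $H'=H$. If $\kappa(b,c)$ exists in $H'$, list it. If, in addition, the depth is less than $m$, recurse on $H'-D$ for each candidate $D$. This makes at most $(A+1)^m$ calls per pair.

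The algorithm lists all arcs, and runs the recursion for every $m$ with $1\le m<n$ and $(A+1)^m\le n$. It takes polynomial time and lists at most $n^2+(n-1)n^3\le n^4$ paths. For fixed $m$, we have $(A+1)^m=O(\sqrt n\log^{4m}n)$. So $m$ is used once $n\ge n_0(m)$, for some $n_0(m)$. For smaller $n$, every path is a concatenation of fewer than $n_0(m)$ arcs. Assume from now on that $n\ge n_0(m)$.

\medskip\noindent\textbf{Claim.} There is $J=J(m)$ with the following property. Let $|T|\le m$, and let $\pi$ be a canonical path of $H-T$. Among any $J$ vertices of $\pi$ there are two, $b$ before $c$, such that the subpath $\pi[b,c]$ is listed.

\begin{proof}
Put $J_m=2$ and $M=3k(m+1)+1$. By Ramsey's theorem, choose $J_i$ so that every coloring of the pairs of a $J_i$-set with $mk^2$ colors has a homogeneous subset of size $MJ_{i+1}$. Let $J=J_0$. Pairs of vertices are always taken in their order on $\pi$.

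Starting from $H_0=H$ and the given set $X_0$, we construct induced subgraphs $H_i$ and sets $X_i\subseteq X_0$ with $|X_i|\ge J_i$, such that:
\begin{enumerate}
\item[1)] $H_i$ contains the subpath $\pi_i$ of $\pi$ from the first to the last vertex of $X_i$;
\item[2)] the recursion of every pair from $X_i$ reaches $H_i$ at depth $i$;
\item[3)] $H_i$ contains at most $m-i$ vertices of $T$.
\end{enumerate}
Work in $H_i$. If $\kappa(b,c)$ avoids $T$ for some pair from $X_i$, then it equals $\pi[b,c]$ by~1) and uniqueness. It is listed by~2), and we are done. By~3), this happens at $i=m$ at the latest. Suppose that it does not happen at stage $i$.

\emph{Finding a common segment.} For each pair $(b,c)$, choose $t\in T$ on $\kappa(b,c)$. Let $w$ be the first vertex of $\kappa(b,c)$ on the heavy path through $t$ in the tree of $c$. Let $\ell$ be the highest level on $\kappa(w,t)$, and let $z(b,c)$ be the last vertex of that level on $\kappa(w,t)$. It is a landmark, because $\kappa(w,t)$ has fewer than $W$ vertices of level $\ell$.

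This vertex has two descriptions. It is the last vertex of level $\ell$ on $\kappa(b,t)$, so it is determined by $(b,t,\ell)$. It is also the nearest vertex of level $\ell$ at or below $t$ on that heavy path, so it is determined by $(c,t,\ell)$. Symmetrically, the tree of $b$ gives a level $\ell'$ and a landmark $z'(b,c)$ at or after $t$, which is determined both by $(b,t,\ell')$ and by $(c,t,\ell')$.

Color each pair by $(t,\ell,\ell')$, and take a homogeneous set $X'$ of size $MJ_{i+1}$. Let $b_0$ and $c_0$ be its first and last vertices. For each pair from $X'$,
\[ z(b,c)=z(b,c_0)=z(b_0,c_0), \]
and likewise for $z'$. All these pairs thus share the landmarks $z,z'$, and the segment $C=\kappa(z,z')$ contains $t$.

\emph{Separating $t$ from part of $\pi$.} Number $C$ as in the definition of candidates. For $v\in C\setminus\{t\}$, let $\gamma(v)$ be the most significant digit position in which $v$ and $t$ differ. The path $C$ with $T$ removed has at most $m+1$ components. Each component $C'$ lies on one side of $t$, so $\gamma$ is monotone along $C'$ and changes at most $k-1$ times there.

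List the vertices of $C'\cap\pi_i$ in their order on $\pi_i$. Consider any division of $C'$ into an initial part and a final part. Suppose that consecutive entries $u,v$ go from the initial part to the final part. Both $C'[u,v]$ and $\pi_i[u,v]$ are canonical in $H_i-T$, so they coincide. As the entries are consecutive, this path is the single arc that joins the two parts. The list therefore moves in that direction at most once, and it changes parts at most three times. Applying this to the divisions where $\gamma$ changes, we see that $\gamma$ changes at most $3k$ times along the list.

Cut $\pi_i$ just before each entry at which such a change occurs, for every component. This partitions its vertices into at most $M$ consecutive sections. One section $S$ contains at least $J_{i+1}$ vertices of $X'$, and we set $X_{i+1}=X'\cap S$. On $S\cap C$, the function $\gamma$ takes at most $m+1$ values, one per component. Let $D$ consist of the vertices of $C$ that agree with $t$ in those digit positions. Then $t\in D$ and $D\cap S=\emptyset$, and $D$ is a candidate for every pair from $X_{i+1}$. Thus $H_{i+1}=H_i-D$ satisfies 1)--3).
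\end{proof}

Finally, write the canonical path from $u$ to $v$ in $H-T$ as a concatenation of as few listed paths as possible. This can be done because all arcs are listed. Let the breakpoints be $x_0,\dots,x_r$. By minimality, no subpath between two of $x_0,x_2,x_4,\dots$ is listed. The claim gives $r<2J$. Hence $K_2(m)=\max\{2J(m),n_0(m)\}$ works for $m\ge1$, and we may take $K_2(0)=K_2(1)$. This proves Lemma~\ref{lem:library}. \qed

\end{document}
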